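# Optimal Federated Pruning Under a Latency Threshold: Strong NP-Hardness of Divisible Loads With Return Messages, and Exact Approximation Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with model pruning, an edge server chooses each device's sub-model size and bandwidth share so as to retain as many weights as possible within a latency threshold. This problem is convex when the shares are fixed for a whole round. We study it when the shares may vary in time and each device downloads its own sub-model, with all delays linear in the sub-model size. If the whole model is prunable and too large for any single device, the problem is divisible load scheduling with return messages, whose complexity Beaumont, Marchal and Robert left open in 2005. We prove that it is strongly NP-hard. This holds in both half and full duplex, for every fixed rational ratio $z>0$ of download time to upload time, and even when the link rates are nearly equal. The proof uses a quadratic identity that confines all feasible loads to one ellipsoid, whatever the transmission orders. We give an efficient polynomial-time approximation scheme and rule out a fully polynomial one unless P = NP. For the same problem in half duplex with a common ratio $z\le1$, we also find the exact worst-case fraction of the optimum retained by three standard rules. It is $1-z^{(1+z)/(1-z)}\ge 1-e^{-2}$ for last-in-first-out scheduling, $(1+z)/(1+2z)$ for first-in-first-out scheduling, and $1-1/e$ for fixed bandwidth shares.

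## I. Introduction

Federated learning (FL) trains a model on data that stay on mobile devices. In hierarchical FL (HFL), edge servers aggregate the updates of nearby devices, and a cloud server aggregates the edge models. An edge round must wait for slow processors and weak channels. Model pruning shortens the round by giving each device a sub-model that it can handle in time [1]–[3].

Liu, Wang, Deng and Nallanathan [1] formulated the resulting design problem for HFL. Their convergence bound grows with the sum of the pruning ratios. They therefore minimize this sum, jointly over the pruning ratios and the bandwidth shares, subject to a latency threshold. They show that the problem is convex and derive a closed-form allocation.

However, that formulation makes two simplifications. First, a device holds the same share throughout the round, so the share is idle while the device computes. Second, the downlink takes no time, although a server that sends a different sub-model to each device must also schedule those transmissions. It has not been clear how much fixed shares lose, or whether the true optimum can be computed.

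Removing the simplifications leads to an old scheduling problem. Pruning makes the work of a device a continuous variable, and the download, computation and upload times are all proportional to it. This is the *divisible load* model with *return messages*. Beaumont, Marchal and Robert [9] solved it for two special families of transmission orders, showed that both can be suboptimal, and left the complexity of the general problem open. Beaumont, Marchal, Rehn and Robert [10] left it open for the half-duplex model as well. To our knowledge, it has remained open since.

The difficulty in proving hardness is that the problem has no discrete data. There are no start-up costs, memory limits or job sizes, and the loads can be resized to fit any pair of orders. We overcome this with a conservation law. The main contributions are the following.

- We show that, when download and upload times are proportional, all feasible load vectors lie in one ellipsoid that does not depend on the orders (Lemma 2). Suitable link rates then single out a prescribed load vector as the only possible maximizer on that ellipsoid.
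- We prove that divisible load scheduling with return messages and linear costs is strongly NP-hard in both duplex modes (Theorem 1). This settles the questions of [9] and [10]. Every fixed rational ratio $z>0$ of download to upload time is hard, whereas $z=0$ is solved by sorting.
- We give an efficient approximation scheme for arbitrary links (Theorem 2). With an arbitrarily small relaxation of the threshold, it also handles unprunable layers and any separable monotone objective.
- For divisible loads in half duplex with proportional links, we determine the exact worst-case ratios of last-in-first-out (LIFO) scheduling, first-in-first-out (FIFO) scheduling and fixed shares (Theorems 3 and 4). In particular, fixed shares can lose a fraction $1/e$ of the retained weights, and never more, even with a free downlink as in [1].

Section II discusses earlier work, and Section III describes the system. Section IV analyzes the latency constraint and states the optimization problem. Section V contains the theorems, Section VI gives examples, and Section VII concludes. The proofs are in the appendices.

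## II. Related Works

### A. Federated Pruning and Resource Allocation

Pruning or dropout rates are optimized together with wireless resources in [1]–[3]. Convergence bounds with a term proportional to the pruning error appear in [1], [4]. Luo et al. [5] use time sharing to overlap computation with uploads when the model size is fixed. We take the objective of [1] as given. Our results concern this allocation problem and make no new claim about learning accuracy.

### B. Divisible Load Scheduling

With linear costs and no return messages, it is optimal to serve the workers in order of decreasing link rate [6], [7]. With return messages and identical links, FIFO is optimal in full duplex [8]. For heterogeneous links, [9] and [10] characterize the best LIFO and FIFO schedules, and [11] proposes a heuristic for general orders. NP-hardness is known when there are start-up costs [12], which supply discrete structure that the linear model lacks.

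### C. Scheduling With Delays

For *fixed* loads, our latency constraint is that of a two-machine flow shop with delays. Yu, Hoogeveen and Lenstra [13] proved this problem strongly NP-hard for unit operations, and we reduce from a matching problem that they proved hard. Their theorem does not cover variable loads. Approximation schemes for fixed loads with bounded delays appear in [18].

Several of our tools are classical. Identity (6) below is the basic identity of single-machine scheduling [14]. Inequality (7) is a form of the extremal bounds for sums with given marginals [15]. The approximation scheme combines dual approximation [16] with assignment rounding [17]. The new step in the hardness proof is to treat the processing times in (6) as the unknowns and exploit the strict convexity that results.

## III. System Model

As in [1], each edge server has its own band and a fixed set of devices. The allocation problem then separates over edge servers and edge rounds. We consider one server, $N$ devices and one round with latency threshold $T$.

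### A. Model Pruning

The model has $W=W_{\rm conv}+W_{\rm fully}$ weights, of which $W_{\rm conv}$ cannot be pruned. With pruning ratio $\rho_n\in[0,1]$, device $n$ trains

$$s_n=W_{\rm conv}+(1-\rho_n)W_{\rm fully}\in[W_{\rm conv},W]$$

weights. We treat $s_n$ as a real number.

### B. Computation and Communication Latency

Device $n$ downloads its sub-model by unicast, trains it, and then uploads it. Training takes time $a_ns_n$, where $a_n>0$. On the full band, the download takes time $c_ns_n$ and the upload takes time $d_ns_n$, where $c_n\ge0$ and $d_n>0$. As in [1], channels are constant during the round, and a share $b$ of the band provides $b$ times the full rate.

A *schedule* consists of times $0\le t_n\le t_n'\le T$ with $t_n'-t_n\ge a_ns_n$, together with nonnegative shares that may vary in time:

- the download share of device $n$ is supported on $[0,t_n]$ and has integral $c_ns_n$;
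- its upload share is supported on $[t_n',T]$ and has integral $d_ns_n$.

In *half duplex*, all shares sum to at most one at every instant. In *full duplex*, this is required for each direction separately. These are the one-port and two-port models of [10] and [9]. A vector $s$ is *feasible* if it has a schedule.

The links are *proportional with ratio $z$* if $c_n=zd_n$ for all $n$. A free downlink, as in [1], corresponds to $z=0$, and the two duplex modes then coincide. Reciprocal links correspond to $z=1$.

## IV. Latency Analysis and Problem Formulation

### A. Latency Analysis

We first reduce schedules to pairs of orders. This normal form is the one used in [9], [10].

**Lemma 1.** A vector $s\ge0$ is feasible if and only if there are total orders $\preceq_1$ and $\preceq_2$ on the devices such that

$$\sum_{j\preceq_1 n}c_js_j+a_ns_n+\sum_{j\preceq_2 n}d_js_j\le T\qquad\text{for all }n,\tag{1}$$

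and, in half duplex, also

$$\sum_n(c_n+d_n)s_n\le T.\tag{2}$$

*Proof:* See Appendix A.

Here $\preceq_1$ is the download order and $\preceq_2$ is the *reverse* of the upload order. A schedule is LIFO if $\preceq_1$ and $\preceq_2$ are equal, and FIFO if they are opposite.

For proportional links, define

$$\alpha=\frac1{1+z},\quad \beta=\frac z{1+z},\quad v_n=\frac1{c_n+d_n},\quad r_n=a_nv_n,\quad y_n=\frac{s_n}{v_n},\quad Y=\sum_ny_n.\tag{3}$$

Thus $y_n$ is the air time of device $n$, and $\sum_ns_n=v\cdot y$. Any positive vectors $v$ and $r$ arise from some instance. Given the two orders, put

$$P_n(y)=\sum_{j\preceq_1n}y_j,\qquad Q_n(y)=\sum_{j\preceq_2n}y_j,\qquad Z_n(y)=\beta P_n(y)+\alpha Q_n(y).\tag{4}$$

Condition (2) becomes $Y\le T$, and (1) becomes

$$u_n:=T-r_ny_n-Z_n(y)\ge0\qquad\text{for all }n.\tag{5}$$

Exchanging the two orders exchanges $\alpha$ and $\beta$, so the ratios $z$ and $1/z$ are equivalent. We assume $z\le1$, that is, $\alpha\ge\beta$, in all proofs about proportional links.

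**Lemma 2 (conservation law).** For every $y\ge0$ and every pair of orders,

$$\sum_ny_nZ_n(y)=q(y):=\frac12\sum_ny_n^2+\frac12\Big(\sum_ny_n\Big)^2.\tag{6}$$

Moreover, if $\alpha\ge\beta$ and $\varphi$ is convex and continuously differentiable on $[0,Y]$, then

$$\int_0^Y\varphi\big(\beta Y+(\alpha-\beta)t\big)\,dt\;\le\;\sum_n\int_0^{y_n}\varphi\big(Z_n(y)-\tau\big)\,d\tau\;\le\;\int_0^Y\varphi(t)\,dt.\tag{7}$$

*Proof:* See Appendix A.

Multiplying (5) by $y_n$ and summing gives

$$\Phi(y):=TY-\sum_nr_ny_n^2-q(y)=\sum_ny_nu_n\ge0.\tag{8}$$

The function $\Phi$ is a strictly concave quadratic that does not involve the orders. Hence every feasible $y$ lies in the ellipsoid $\{\Phi\ge0\}$. It lies on the boundary exactly when no participating device has slack.

### B. Problem Formulation

Minimizing $\sum_n\rho_n$, as in [1], is equivalent to

$$\mathrm{OPT}=\max\Big\{\sum_ns_n:\ s\text{ is feasible},\ W_{\rm conv}\le s_n\le W\Big\}.\tag{9}$$

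We call an instance *fully divisible* if $W_{\rm conv}=0$ and $W(a_n+c_n+d_n)\ge T$ for all $n$. The second condition says that no device can process the unpruned model in less than the threshold, even with the whole band. The bound $s_n\le W$ is then implied by (1). Fully divisible instances are exactly the instances of divisible load scheduling with return messages and linear costs.

## V. Optimal Pruning Ratio and Wireless Resource Allocation

### A. Complexity of the Optimal Allocation

**Theorem 1.** Fix a rational $z>0$, a constant $\delta>0$, and either duplex mode. Consider fully divisible instances with $c_n=zd_n$ for all $n$ and $\max_nd_n\le(1+\delta)\min_nd_n$. Deciding whether $\mathrm{OPT}$ reaches a given value is strongly NP-complete on these instances. Unless P = NP, they admit no fully polynomial-time approximation scheme.

*Proof:* See Appendix B.

*Remark 1:* The restrictions locate the boundary of tractability. The problem is solved by sorting when $z=0$ [6], [7], and by FIFO when $\delta=0$ in full duplex [8]. An arbitrarily small departure from either case is hard.

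### B. Near-Optimal Allocation

The next theorem requires neither proportional links nor full divisibility.

**Theorem 2.** Consider any instance with rational data, in either duplex mode. Let $U_1,\dots,U_N$ be nondecreasing, rational-valued functions computable in polynomial time, and let $\varepsilon=1/J$ for an integer $J\ge2$. There is an algorithm with running time $2^{O(J^4\log^2J)}$ times a polynomial in the input size that does one of the following.

1. It correctly reports that no $s\in[W_{\rm conv},W]^N$ is feasible for the threshold $T$.
2. It returns $s\in[W_{\rm conv},W]^N$ and a schedule for the threshold $(1+14\varepsilon)T$. The value $\sum_nU_n(s_n)$ is at least that of every vector in $[W_{\rm conv},W]^N$ that is feasible for $T$.

If $W_{\rm conv}=0$ and $U_n(s)=s$, dividing the output by $1+14\varepsilon$ gives a vector that is feasible for $T$ and has value at least $\mathrm{OPT}/(1+14\varepsilon)$.

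*Proof:* See Appendix C.

*Remark 2:* The functions $U_n$ allow the objective of [1] to be replaced by any convergence bound that is a sum of nondecreasing functions of the individual pruning ratios. The running time is of theoretical interest only, which motivates the simple rules below.

### C. Exact Ratios of LIFO and FIFO

Define

$$\gamma(z)=1-z^{(1+z)/(1-z)}\quad(0\le z<1),\qquad\gamma(1)=1-e^{-2}.$$

**Theorem 3.** Consider fully divisible instances in half duplex with proportional links of ratio $z\in[0,1]$. Number the devices so that $d_1\le\dots\le d_N$.

(i) The sizes

$$s_n=\frac{T}{a_n+c_n+d_n}\prod_{j<n}\frac{a_j}{a_j+c_j+d_j}\tag{10}$$

are feasible under LIFO and satisfy $\sum_ns_n\ge\gamma(z)\,\mathrm{OPT}\ge(1-e^{-2})\,\mathrm{OPT}$.

(ii) The best FIFO schedule has value at least $\frac{1+z}{1+2z}\,\mathrm{OPT}$.

For every $z$, the constants $\gamma(z)$ and $\frac{1+z}{1+2z}$ are the exact worst-case ratios of the best LIFO and the best FIFO schedule. For $z>1$, the same ratios hold with $z$ replaced by $1/z$.

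*Proof:* See Appendix D.

*Remark 3:* Formula (10) is the known optimal LIFO allocation [9]. What is new is its exact ratio against all schedules. One sort of the channel rates yields more than 86% of an optimum that is NP-hard to compute.

### D. Exact Ratio of Fixed Bandwidth Shares

In a *static* allocation, device $n$ uses a constant share $b_n$ for both directions. The constraints are

$$a_ns_n+\frac{(c_n+d_n)s_n}{b_n}\le T,\qquad\sum_nb_n\le1.\tag{11}$$

For $z=0$, these are the constraints of [1].

**Theorem 4.** Consider half duplex with proportional links of any ratio $z\ge0$. Every vector $s$ that is feasible for $T$ has a static allocation for the threshold $\frac e{e-1}T$. On fully divisible instances, the best static allocation therefore has value at least $(1-1/e)\,\mathrm{OPT}$. For every $z$, neither constant can be improved.

*Proof:* See Appendix E.

## VI. Numerical Examples

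Table I evaluates the constants of Theorems 3 and 4. These are exact worst-case values, rounded to three decimals.

**Table I.** Worst-case fraction of OPT (fully divisible instances, half duplex)

| Rule | $z=0$ | $z=0.1$ | $z=0.5$ | $z=1$ |
|---|---|---|---|---|
| LIFO, formula (10) | 1 | 0.940 | 0.875 | 0.865 |
| Best FIFO | 1 | 0.917 | 0.750 | 0.667 |
| Best static shares | 0.632 | 0.632 | 0.632 | 0.632 |

A small instance illustrates the proof of Theorem 1. Take $z=1$, $T=9$, $r=(8,6.5,6.5)$ and $v=(11,8,8)$. The unique maximizer of $v\cdot y$ on the ellipsoid (8) is $y=(1,1,1)$, with value 27. This point is feasible only if no device has slack, which means that the ranks of the three devices in the two orders add up to $(2,5,5)$. LIFO gives a permutation of $(2,4,6)$, and FIFO gives $(4,4,4)$. The orders $1,2,3$ and $1,3,2$ give $(2,5,5)$. Hence $\mathrm{OPT}=27$, and neither standard rule attains it.

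## VII. Conclusions

With time-varying shares and sub-model downloads, the allocation problem of federated pruning contains divisible load scheduling with return messages. We proved that the linear-cost version of this problem is strongly NP-hard and has an efficient approximation scheme. For half duplex with proportional links, we found the exact losses of LIFO, FIFO and fixed shares. All results assume rates that are linear in the bandwidth share and downloads that are unicast. Power pooling across narrow bands and multicast of overlapping sub-models are not covered.

## Appendix

### Appendix A – Proofs of Lemmas 1 and 2

*Lemma 1.* Given a schedule, let $\preceq_1$ sort the devices by increasing $t_n$, and let $\preceq_2$ sort them by decreasing $t_n'$. All downloads of devices $j\preceq_1n$ take place in $[0,t_n]$, so the first sum in (1) is at most $t_n$. Likewise, the second sum is at most $T-t_n'$. Since $t_n'-t_n\ge a_ns_n$, (1) follows. In half duplex, (2) follows by integrating the sum of all shares.

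Conversely, use the full band for one transmission at a time. Send the downloads consecutively from time $0$ in the order $\preceq_1$. Place the uploads consecutively backwards from time $T$ in the order $\preceq_2$. By (1), each device has enough time to train. By (2), the two phases do not overlap in half duplex. ∎

*Lemma 2.* In $\sum_ny_nP_n$, each square $y_n^2$ occurs once, and each product of two distinct devices occurs once. The sum therefore equals $q(y)$. The same holds for $Q_n$, and (6) follows from $\alpha+\beta=1$.

For (7), give $\Omega=\{(n,\tau):0\le\tau<y_n\}$ the Lebesgue measure, and define

$$P(n,\tau)=P_n-\tau,\qquad Q(n,\tau)=Q_n-\tau.$$

The intervals $(P_n-y_n,P_n]$ partition $(0,Y]$. Thus $P$ maps the measure on $\Omega$ to the Lebesgue measure on $(0,Y]$, and so does $Q$. The middle term of (7) equals $\int_\Omega\varphi(\beta P+\alpha Q)$. The upper bound follows from $\varphi(\beta P+\alpha Q)\le\beta\varphi(P)+\alpha\varphi(Q)$.

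For the lower bound, put $R=\beta Y+(\alpha-\beta)Q$. Convexity gives

$$\varphi(\beta P+\alpha Q)\ge\varphi(R)+\beta\varphi'(R)\big(P-(Y-Q)\big).$$

Since $\alpha\ge\beta$, the factor $\varphi'(R)$ is a nondecreasing function of $Q$. The functions $P$ and $Y-Q$ have the same distribution, and $Y-Q$ is ordered oppositely to $\varphi'(R)$. The Hardy–Littlewood rearrangement inequality [19] gives

$$\int_\Omega\varphi'(R)P\ge\int_\Omega\varphi'(R)(Y-Q).$$

Integrating the convexity inequality completes the proof. ∎

### Appendix B – Proof of Theorem 1

The problem is in NP, because it is a linear program once the two orders are given. For hardness, write $\alpha=A/D$ and $\beta=B/D$ with fixed integers $A\ge B\ge1$ and $D=A+B$.

We use the following result of Yu, Hoogeveen and Lenstra [13], known as restricted numerical three-dimensional matching.

> **RN3DM.** Given integers $k_1,\dots,k_m$, it is strongly NP-complete to decide whether there are permutations $\pi,\sigma$ of $\{1,\dots,m\}$ with $\pi(i)+\sigma(i)=k_i$ for all $i$.

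We may assume $2\le k_i\le2m$. The reduction passes through an intermediate problem.

> **Exact Ordering.** Given positive integers $p_1,\dots,p_N$ and targets $\theta_1,\dots,\theta_N\in\frac1D\mathbb Z$, decide whether there are two orders with $Z_n(p)=\theta_n$ for all $n$.

**Step 1: Exact Ordering is strongly NP-hard.**

If $A=B$, take $N=m$, $p_i=1$ and $\theta_i=k_i/2$. This is RN3DM itself.

Suppose $A>B$, and let $g=Dm+2$. Create $m$ *items* of length $1$ and $2m$ *spacers*. Spacers $1,\dots,m$ have length $Ag-1$, and spacers $m+1,\dots,2m$ have length $Bg-1$. Let $\ell_k$ be the total length of spacers $1,\dots,k$.

In the *intended layout*, the spacers appear in increasing order in both orders. In $\preceq_1$, one item follows each of the spacers $1,\dots,m$. In $\preceq_2$, one item follows each of the spacers $m+1,\dots,2m$. The numbers of items before spacer $k$ in the two orders are then

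$$h_k=\min(k-1,m),\qquad h_k'=\max(k-m-1,0).$$

Define the targets by

$$D\theta=D\ell_k+Bh_k+Ah_k'\ \text{ for spacer }k,\qquad D\theta=ABg\,k_i+A\ell_m\ \text{ for item }i.\tag{12}$$

All these numbers are polynomially bounded in $m$.

In the intended layout, every spacer meets its target. Suppose item $i$ has rank $\pi(i)$ among the items in $\preceq_1$ and rank $\sigma(i)$ in $\preceq_2$. Then $P=Ag\,\pi(i)$ and $Q=\ell_m+Bg\,\sigma(i)$ for this item. It therefore meets its target exactly when $\pi(i)+\sigma(i)=k_i$. It remains to show that any orders meeting the spacer targets have the intended layout.

We first show by induction that the spacers appear in increasing order. Suppose spacers $1,\dots,k-1$ are the first $k-1$ spacers in both orders. Then $P,Q\ge\ell_k$ for spacer $k$. If a spacer of larger index preceded it in either order, we would have

$$BP+AQ\ge D\ell_k+g-1>D\ell_k+Dm.$$

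This exceeds its target in (12). So spacer $k$ is the next spacer in both orders.

The target of spacer $1$ now shows that no item precedes it in either order. Let $x_k$ and $x_k'$ count the items between spacers $k$ and $k+1$ in $\preceq_1$ and $\preceq_2$. Subtracting consecutive targets gives

$$Bx_k+Ax_k'=\begin{cases}B,&1\le k\le m,\\A,&m<k<2m.\end{cases}$$

Since $A>B$, the first case forces $x_k=1$ and $x_k'=0$. This places all $m$ items in $\preceq_1$. In the second case, therefore, $x_k=0$ and $x_k'=1$. The one remaining item of $\preceq_2$ must follow the last spacer. This is the intended layout.

**Step 2: Reduction to the allocation problem.**

Let $(p,\theta)$ be an instance from Step 1, and put $L=\sum_np_n$. By (4) and (6), the answer is negative unless

$$0<\theta_n\le L\ \text{ for all }n,\qquad\sum_np_n\theta_n=q(p).\tag{13}$$

We may therefore assume (13). Fix an integer $M\ge3$, and set

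$$T=ML,\qquad r_n=\frac{T-\theta_n}{p_n},\qquad v_n=T-2\theta_n+p_n+L,\qquad V=v\cdot p.\tag{14}$$

Then $2\le r_n\le T$ and $T-L\le v_n\le T+2L$. Define $c_n=\beta/v_n$, $d_n=\alpha/v_n$ and $a_n=r_n/v_n$. With $W_{\rm conv}=0$ and $W=2T^2$, the instance is fully divisible.

By (13) and (14),

$$\Phi(p)=\sum_np_n\theta_n-q(p)=0,\qquad\partial_n\Phi(p)=T-2r_np_n-p_n-L=-v_n.$$

Expand the quadratic $\Phi$ about $p$ and use (8). For every feasible $y$, with any orders that certify its feasibility, we obtain

$$V-v\cdot y=\sum_ny_nu_n+\sum_nr_n(y_n-p_n)^2+q(y-p).\tag{15}$$

Every term on the right is nonnegative, so $\mathrm{OPT}\le V$.

Suppose the Exact Ordering instance is positive. With its orders, $y=p$ has $u_n=\theta_n-Z_n(p)=0$ for all $n$. Also $Y=L\le T$. Thus $p$ is feasible in both duplex modes, and $\mathrm{OPT}=V$.

Conversely, suppose a feasible $y$ has $\Delta:=V-v\cdot y<(3DT)^{-2}$. By (15), $|y_n-p_n|\le\sqrt\Delta\le\frac12$. Hence $y_n\ge\frac12$, and (15) gives $0\le u_n\le2\Delta\le\sqrt\Delta$. For fixed orders $Z_n$ is linear, so

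$$\theta_n-Z_n(p)=u_n+r_n(y_n-p_n)+Z_n(y-p).$$

Using $N\le L\le T$, we get

$$|\theta_n-Z_n(p)|\le(1+T+N)\sqrt\Delta\le3T\sqrt\Delta<\frac1D.$$

The quantity $\theta_n-Z_n(p)$ is a multiple of $1/D$, so it is zero. The Exact Ordering instance is therefore positive.

**Step 3: The gap and the size of the numbers.**

Put $\eta=\frac12(3DT^2)^{-2}$. Since $V\le(T+2L)L\le T^2$, Step 2 shows that positive instances have $\mathrm{OPT}=V$ and negative instances have $\mathrm{OPT}\le(1-2\eta)V$.

Round $1/v_n$ and $a_n$ up to multiples of $\eta/(2T)$, keeping $c_n$ and $d_n$ equal to $\beta$ and $\alpha$ times the rounded value of $1/v_n$. Both rounded quantities were at least $1/(2T)$, so each cost grows by a factor of at most $1+\eta$. By (1) and (2), OPT does not increase, and it decreases by at most that factor. We must now distinguish

$$\mathrm{OPT}\ge(1-\eta)V\qquad\text{from}\qquad\mathrm{OPT}\le(1-2\eta)V.$$

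After a change of time unit, all costs are integers bounded by a polynomial in $m$. This proves strong NP-hardness. Since $1/\eta$ is also polynomially bounded, a fully polynomial-time approximation scheme would distinguish the two cases in polynomial time.

Finally, $\max_nd_n/\min_nd_n\le(1+\eta)(M+2)/(M-1)$, and $\eta\le1/M$. This ratio is at most $1+\delta$ for a sufficiently large constant $M$. ∎

### Appendix C – Proof of Theorem 2

Normalize $T=1$. Let $H=\lceil\log_2(2J^5)\rceil$ and $H'=\max(H,\lceil\log_2N\rceil)$.

**Types.** A *type* is a tuple $\omega=(h,i,k,f,g)$ with

$$0\le h\le H',\qquad i,k\in\{1,\dots,J\},\qquad f,g\in\{\varepsilon2^{-h},2\varepsilon2^{-h},\dots,2^{-h}\}.$$

There are $J^4$ types for each $h$. A type is *large* if $h<H$ and *small* otherwise. With the convention $f/0=\infty$, define

$$s_{n\omega}=\min\Big\{W,\ \frac f{c_n},\ \frac g{d_n},\ \frac{1-(i+k-2)\varepsilon}{a_n}\Big\}.\tag{16}$$

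Device $n$ may take type $\omega$ only if $s_{n\omega}\ge W_{\rm conv}$.

**Algorithm.** Enumerate the number of devices of each large type, with each number between $0$ and $2^{H+1}$. There are $(2^{H+1}+1)^{HJ^4}=2^{O(J^4\log^2J)}$ choices.

For each choice, solve a linear program in variables $\xi_{n\omega}\ge0$, one for each permitted pair. Write $m_\omega=\sum_n\xi_{n\omega}$. The program maximizes $\sum_{n,\omega}U_n(s_{n\omega})\xi_{n\omega}$. It requires $\sum_\omega\xi_{n\omega}=1$ for every $n$, fixes $m_\omega$ at the chosen value for every large type, and imposes

$$\sum_{\omega:\,i(\omega)\le j}f(\omega)m_\omega\le(j+5)\varepsilon,\qquad\sum_{\omega:\,k(\omega)\le j}g(\omega)m_\omega\le(j+5)\varepsilon\qquad(1\le j\le J).\tag{17}$$

In half duplex, it also imposes $\sum_\omega(f(\omega)+g(\omega))m_\omega\le1+10\varepsilon$. If every program is infeasible, report infeasibility. Otherwise, round the best solution as described below.

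**The programs dominate every feasible vector.** Let $s\in[W_{\rm conv},W]^N$ be feasible, with orders as in Lemma 1. Assign a type to device $n$ as follows.

- Choose $i$ so that the first sum in (1) lies in $[(i-1)\varepsilon,i\varepsilon]$. Choose $k$ in the same way for the second sum.
- Let $h\le H'$ be the largest index with $\max(c_ns_n,d_ns_n)\le2^{-h}$.
- Round $c_ns_n$ and $d_ns_n$ up to the nearest positive multiples $f$ and $g$ of $\varepsilon2^{-h}$.

By (1) and (16), $s_{n\omega}\ge s_n$. The type is therefore permitted, and the utility does not decrease.

Each rounding error is at most $\varepsilon2^{-h}$. This is at most $2\varepsilon(c_n+d_n)s_n$ if $h<H'$, and at most $\varepsilon/N$ if $h=H'$. By (1), $\sum_n(c_n+d_n)s_n\le2$. The total error in each direction is thus at most $5\varepsilon$.

The devices with $i\le j$ have total download time at most $j\varepsilon$, as one sees from the last of them in $\preceq_1$. The same holds for uploads. This proves (17), and the half-duplex constraint follows from (2).

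A device of large type has $(c_n+d_n)s_n>2^{-H}$, so there are at most $2^{H+1}$ such devices. The assignment is therefore feasible for one of the enumerated programs.

**Rounding.** Let $\xi$ be the best solution found, with totals $m_\omega$. Consider the fractional assignments in which each type $\omega$ receives between $\lfloor m_\omega\rfloor$ and $\lceil m_\omega\rceil$ devices. They form a bipartite flow polytope with integer bounds, and this polytope contains $\xi$. We can therefore find in polynomial time an integral assignment in it whose utility is at least that of $\xi$.

The counts of the large types do not change, and the count of each small type grows by less than one. Each left side in (17) thus grows by at most

$$\sum_{h\ge H}J^42^{-h}=2J^42^{-H}\le\varepsilon.$$

Give each device its size $s_{n\omega}$. Let $\preceq_1$ sort the devices by $i$, and let $\preceq_2$ sort them by $k$. The left side of (1) is at most

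$$(i+6)\varepsilon+1-(i+k-2)\varepsilon+(k+6)\varepsilon=1+14\varepsilon.$$

In half duplex, the left side of (2) is at most $1+12\varepsilon$. Lemma 1 now supplies the schedule. The last assertion of the theorem follows because (1) and (2) are homogeneous in $(s,T)$. ∎

### Appendix D – Proof of Theorem 3

Normalize $T=1$. The numbering gives $v_1\ge\dots\ge v_N$. In the variables (3), formula (10) reads

$$\bar y_n=\frac1{1+r_n}\prod_{j<n}\frac{r_j}{1+r_j},\qquad\text{so that}\qquad\sum_{j\le n}\bar y_j=1-\prod_{j\le n}\frac{r_j}{1+r_j}.\tag{18}$$

When both orders are $1,\dots,N$, we have $Z_n(\bar y)+r_n\bar y_n=1$ and $\sum_n\bar y_n<1$. Thus $\bar y$ is feasible under LIFO.

**Lower bound for LIFO.** We claim that every feasible $y$ and every set $S$ of devices satisfy

$$1-\prod_{n\in S}\frac{r_n}{1+r_n}\ge\gamma(z)\sum_{n\in S}y_n.\tag{19}$$

Deleting devices preserves feasibility, and deleting a device with $y_n=0$ from $S$ only decreases the left side. We may therefore assume that $S$ contains all devices and that every $y_n$ is positive. By scaling $y$ down slightly and taking a limit, we may also assume $Y<1$.

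By (5), $r_ny_n+\tau\le1-(Z_n-\tau)$. Apply the lower bound in (7) with $\varphi(t)=1/(1-t)$:

$$\sum_n\ln\Big(1+\frac1{r_n}\Big)=\sum_n\int_0^{y_n}\frac{d\tau}{r_ny_n+\tau}\ \ge\ \Lambda(Y):=\int_0^Y\frac{dt}{1-\beta Y-(\alpha-\beta)t}.$$

The left side of (19) is thus at least $1-G(Y)$, where $G=e^{-\Lambda}$.

If $\beta=0$, then $1-G(Y)=Y$, and (19) follows. Suppose $\beta>0$. Evaluating the integral gives

$$\Lambda(Y)=\frac1{\alpha-\beta}\ln\frac{1-\beta Y}{1-\alpha Y}\quad(\alpha>\beta),\qquad\Lambda(Y)=\frac Y{1-Y/2}\quad(\alpha=\beta).$$

In both cases $\Lambda'(Y)=1/(1-Y+\alpha\beta Y^2)$. Consequently,

$$G''=\big(\Lambda'^2-\Lambda''\big)G=\frac{2\alpha\beta Y}{(1-Y+\alpha\beta Y^2)^2}\,G\ge0.$$

So $1-G$ is concave on $[0,1]$ and vanishes at $0$. It follows that $1-G(Y)\ge(1-G(1))Y=\gamma(z)Y$, which proves (19). Jensen's inequality gives $\Lambda(1)\ge2$, so $\gamma(z)\ge1-e^{-2}$.

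Now put $v_{N+1}=0$. Summation by parts, together with (18) and (19), gives

$$v\cdot\bar y=\sum_n(v_n-v_{n+1})\sum_{j\le n}\bar y_j\ \ge\ \gamma(z)\sum_n(v_n-v_{n+1})\sum_{j\le n}y_j=\gamma(z)\,v\cdot y.$$

This proves (i).

**Sharpness for LIFO.** Under LIFO, $Z_n=P_n=Q_n$. The constraints are then those of the instance with $z=0$ and the same $v$ and $r$. Since $\gamma(0)=1$, the vector $\bar y$ is the best LIFO allocation.

For $z>0$ and $N\ge2$, take $v_n=1$ and $r_n=\beta(N-n)+\alpha(n-1)$. The vector $y_n=1/N$ is feasible under FIFO, because

$$r_ny_n+\beta\frac nN+\alpha\frac{N-n+1}N=1.$$

Hence $\mathrm{OPT}=1$. As $N\to\infty$,

$$\sum_n\ln\Big(1+\frac1{r_n}\Big)\to\int_0^1\frac{dt}{\beta(1-t)+\alpha t}=\Lambda(1).$$

By (18), the best LIFO value tends to $\gamma(z)$.

**FIFO.** Take an optimal $y$ and its orders, and replace $\preceq_1$ by the reverse of $\preceq_2$. Each $Z_n$ grows by at most $\beta Y\le\beta$. Hence $y/(1+\beta)$ is feasible under FIFO, and $1/(1+\beta)=(1+z)/(1+2z)$. This proves (ii).

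For sharpness when $z>0$, take two devices with $r_1=v_1=1/\eta$, $r_2=\eta$ and $v_2=\beta$. By (18), the LIFO value tends to $1+\beta$ as $\eta\to0$. Under FIFO, device 2 precedes device 1 in one of the two orders, so $Z_1\ge\beta y_2$. Therefore

$$v\cdot y=r_1y_1+\beta y_2\le r_1y_1+Z_1\le1.$$

The ratio thus approaches $1/(1+\beta)$. The case $z>1$ follows by exchanging the two orders. ∎

### Appendix E – Proof of Theorem 4

Normalize $T=1$, and let $\kappa=e/(e-1)$. Given a feasible $y$, set

$$b_n=\frac{y_n}{\kappa-r_ny_n}.$$

Each device with $y_n>0$ then has latency $r_ny_n+y_n/b_n=\kappa$, so it suffices to show $\sum_nb_n\le1$.

By (5), $\kappa-r_ny_n\ge\kappa-1+Z_n-\tau$ for all $\tau\in[0,y_n]$. Apply the upper bound in (7) with $\varphi(t)=1/(\kappa-1+t)$, and use $Y\le1$:

$$\sum_nb_n\le\sum_n\int_0^{y_n}\varphi(Z_n-\tau)\,d\tau\le\int_0^1\frac{dt}{\kappa-1+t}=\ln\frac\kappa{\kappa-1}=1.$$

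This proves the latency bound. On a fully divisible instance, dividing the sizes by $\kappa$ gives a static allocation for the original threshold. Its value is at least $(1-1/e)\,\mathrm{OPT}$ when $y$ is optimal.

For sharpness, note that $y$ satisfies (11) for some shares if and only if $r_ny_n<1$ for all $n$ and

$$\Psi(y):=\sum_n\frac{y_n}{1-r_ny_n}\le1.$$

The function $\Psi$ is convex on this domain. Take $r_n=N+1-n$ and $p_n=1/(N+1)$. For every $z$, the vector $p$ is feasible under LIFO with the order $1,\dots,N$. For any $\lambda$ with $1<\lambda<\kappa$,

$$\Psi(p/\lambda)=\sum_{j=1}^N\frac1{\lambda(N+1)-j}\ \longrightarrow\ \ln\frac\lambda{\lambda-1}>1\qquad(N\to\infty).$$

Fix $N$ so large that $\Psi(p/\lambda)>1$. Then $p$ has no static allocation for the threshold $\lambda$, so the latency factor is sharp.

Finally, choose the rates $v=\nabla\Psi(p/\lambda)$, which are positive. Every static $y$ satisfies

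$$v\cdot(y-p/\lambda)\le\Psi(y)-\Psi(p/\lambda)<0.$$

Hence $v\cdot y<v\cdot p/\lambda\le\mathrm{OPT}/\lambda$. Letting $\lambda\to\kappa$ shows that $1-1/e$ is sharp. ∎
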